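\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\title{Decay of Euler-Bernoulli Cantilevers with Saturating Force Feedback and $\Lambda(2)$ Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\z}{\zeta}
\newcommand{\eps}{\varepsilon}
\renewcommand{\sp}[2]{\left( {#1} \mid {#2} \right)}
\newcommand{\norm}[1]{\left\Vert{#1}\right\Vert}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\jb}[1]{\langle{#1}\rangle}
\renewcommand{\Re}{\operatorname{Re}}
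\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\maketitle

\begin{abstract}
A cantilever with Lipschitz coefficients is damped at its free end by a monotone force which is comparable to the velocity near zero and sublinear at infinity, e.g.\ a saturation. We show that all finite energy solutions decay exponentially if and only if the eigenfrequencies satisfy an $L_1$ version of Ingham's inequality. Among beams with $C^1$ coefficients this holds on a dense set and fails on a residual set. For each beam with $W^2_1$ coefficients, including the uniform beam, it is equivalent to the squares being a $\Lambda(2)$ set, an open problem which we do not decide. For these smoother beams we deduce from a recent estimate of Demeter that a solution decays exponentially if its initial energy beyond the $N$th mode is $O(1/\log N)$.
\end{abstract}

\section{Introduction}
In \cite{Augner} Augner showed that impedance passive linear port-Hamiltonian systems with m-monotone boundary feedback generate nonlinear contraction semigroups, and he gave conditions for their exponential stability. His main second order example is the Euler-Bernoulli beam. We consider it as a cantilever with a force damper,
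\begin{equation}\label{eq:beam}
\begin{aligned}
 &\rho w_{tt}+(EI w_{\z\z})_{\z\z}=0, \qquad t\geq0,\ \z\in(0,1),\\
 &w(t,1)=w_\z(t,1)=(EIw_{\z\z})(t,0)=0,\\
 &(EIw_{\z\z})_\z(t,0)=-g(w_t(t,0)).
\end{aligned}
\end{equation}
For the uniform beam and linear $g$ exponential stability goes back to \cite{Chen}. The nonlinear results in \cite{Augner} need the dissipation to dominate the square of the tip velocity, and a damper which can exert only a bounded force does not achieve this. For first order systems, Corollary 5.9 of \cite{Augner} retains asymptotic stability when the dissipation condition holds only for small boundary values. We ask whether the beam retains more: \emph{does every finite energy solution of (\ref{eq:beam}) still decay exponentially if $g$ saturates?}

For the string a saturating boundary damper yields no decay rate on the energy space, see \cite{VM} and \cite{CMM}, and see \cite{JSV} for a related counterexample with distributed feedback. General positive results give asymptotic stability (\cite{Slemrod}, \cite{HP}) or decay rates for more regular initial data (\cite{MCP}, \cite{PS}, \cite{Marx}). As far as we know, none of them answers the question for any cantilever.

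The answer turns out to be the same for all dampers in our class (Assumption \ref{as:g}) and to depend on the additive structure of the eigenfrequencies. Either all solutions decay exponentially, uniformly on bounded sets, or a generic solution violates any prescribed decay rate. Both cases occur in every $C^1$ neighbourhood of every $C^1$ beam, although a linear damper stabilises all these beams exponentially. For smooth beams the question is equivalent to the $\Lambda(2)$ problem for the squares. This is a weak form of Rudin's question \cite{Rudin} whether the squares are a $\Lambda(p)$ set for $p<4$, on which there has been recent progress in \cite{Demeter} and \cite{Lewko}.

Section \ref{sec:background} introduces the $L_1$ inequality which governs the problem. Section \ref{sec:beam} describes the semigroup in modal coordinates, and Section \ref{sec:asymptotics} provides eigenfrequency asymptotics for rough coefficients. The dichotomy is Theorem \ref{thm:dichotomy}. In Section \ref{sec:smooth} we treat coefficients with two integrable derivatives (Theorems \ref{thm:squares} and \ref{thm:log}), and in Section \ref{sec:C1} we construct $C^1$ beams of both kinds (Theorem \ref{thm:C1}). Only Theorem \ref{thm:log} depends on the preprint \cite{Demeter}.

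\section{Some Background on Exponential Sums}
\label{sec:background}
By a \emph{frequency sequence} we mean a sequence $(\omega_n)_{n\geq n_0}$ of positive numbers with $\inf_n(\omega_{n+1}-\omega_n)>0$. For complex $c\in\ell_2$ let $F_c(t):=\sum_n c_ne^{i\omega_nt}$. Ingham's inequalities \cite{Ingham} for the separated set $\{\pm\omega_n\}$ give $T_0>0$ such that
\begin{equation}\label{eq:ingham}
 \norm{c}\leq C\norm{\Re F_c}_{L_2(0,T_0)},\qquad \norm{F_c}_{L_2(I)}\leq C_I\norm{c}
\end{equation}
for every bounded interval $I$.

\begin{definition}
A frequency sequence has \emph{property (L)} if there are $T,C>0$ such that
\[
 \norm{c}\leq C\int_0^T\abs{\Re F_c(t)}dt,\qquad c\in\ell_2.
\]
A set $\Gamma\subset\Z$ is a \emph{$\Lambda(p)$ set}, $p>1$, if $\norm{f}_{L_p(\T)}\leq C\norm{f}_{L_1(\T)}$ for all trigonometric polynomials with spectrum in $\Gamma$. The circle $\T$ carries normalised measure.
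\end{definition}

For a bounded real sequence $(\eps_n)$ we have
\begin{equation}\label{eq:taylor}
 \sum_nc_ne^{i(\omega_n+\eps_n)t}=\sum_{j\geq0}\frac{(it)^j}{j!}\sum_n\eps_n^jc_ne^{i\omega_nt}.
\end{equation}
Hence an upper bound $\norm{F_c}_{L_p(I)}\leq K\norm{c}$ survives bounded perturbations of the frequencies, up to a factor depending on $I$ and $\sup_n\abs{\eps_n}$. For property (L) we need the following.

\begin{lemma}\label{lem:L}
\begin{enumerate}
\item If two frequency sequences satisfy $\omega_n'=a\omega_n+b+o(1)$ with $a>0$, then both or neither have property (L).
\item The sequence $((2n-1)^2)_{n\geq1}$ has property (L) if and only if the positive squares form a $\Lambda(2)$ set.
\end{enumerate}
\end{lemma}
\textbf{Proof.}
Call a sequence $(c^m)$ of finitely supported unit vectors \emph{escaping} if the least index in the support of $c^m$ tends to infinity. We claim that (L) fails if and only if
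\begin{equation}\label{eq:escape}
 F_{c^m}\to0\ \text{ in } L_{1,loc}(\R)\quad\text{for some escaping sequence }(c^m).
\end{equation}
Clearly (\ref{eq:escape}) excludes (L). If (L) fails, a time translation gives unit vectors with $\int_{-m}^m\abs{\Re F_{c^m}}\leq1/m$. By (\ref{eq:ingham}) every weak limit point of $(c^m)$ vanishes. After truncating and normalising, we may therefore assume that $(c^m)$ is escaping and $\Re F_{c^m}\to0$ in $L_{1,loc}$.

Let $\chi\in C_c^\infty(\R)$ be real and let $P_\pm$ be the projections onto positive and negative frequencies. Since $\hat\chi$ decays rapidly, $P_-(\chi F_{c^m})\to0$ in $L_2$. Thus
\[
 \chi F_{c^m}-2P_+(\chi\Re F_{c^m})\to0\quad\text{in }L_2(\R).
\]
Moreover $\chi\Re F_{c^m}$ is bounded in $L_2$ and tends to zero in $L_1$, hence in $L_{3/2}$, where $P_+$ is bounded by M.~Riesz's theorem. This proves (\ref{eq:escape}).

Condition (\ref{eq:escape}) is unaffected by translating or dilating the frequencies. By (\ref{eq:ingham}) and (\ref{eq:taylor}) it is also unaffected by adding a null sequence. This gives the first assertion.

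If polynomials of $L_2(\T)$-norm one tend to zero in $L_1(\T)$, their coefficients tend to zero. So for the odd squares (\ref{eq:escape}) says precisely that they are not a $\Lambda(2)$ set. It remains to show that the squares are a $\Lambda(2)$ set if the odd squares are. Let $f$ have spectrum in the positive squares and let $f_j$ be its part with spectrum in $\{4^j(2n-1)^2:n\geq1\}$. The $f_j$ are the reversed martingale differences of $f$ for the $\sigma$-algebras of $2\pi4^{-j}$-periodic sets. Dilation invariance, Minkowski's inequality and the martingale square function inequality \cite{Burkholder} give
\[
 \norm{f}_2^2\lesssim\sum_j\norm{f_j}_{3/2}^2\leq\Big\Vert\Big(\sum_j\abs{f_j}^2\Big)^{1/2}\Big\Vert_{3/2}^2\lesssim\norm{f}_{3/2}^2\leq\norm{f}_1^{2/3}\norm{f}_2^{4/3}.
\]
Hence $\norm{f}_2\lesssim\norm{f}_1$. \qed

\section{The Cantilever as an Impedance Passive System}
\label{sec:beam}
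The following assumption is in force for the rest of the article.

\begin{assumption}\label{as:g}
The functions $\rho$ and $EI$ are Lipschitz continuous and strictly positive on $[0,1]$. The function $g:\R\to\R$ is continuous and non-decreasing, $g(y)/y\to0$ as $\abs{y}\to\infty$, and there are $c_g,C_g>0$ with
\[
 c_g\min\{\abs{y},1\}\leq\abs{g(y)}\leq C_g\abs{y},\qquad y\in\R.
\]
\end{assumption}

Examples are $g(y)=\max\{-1,\min\{y,1\}\}$ and $g(y)=y/\log(e+\abs{y})$.

As in \cite{Augner} the state is $x=(\rho w_t,w_{\z\z})\in X:=L_2(0,1;\R^2)$. We put $\H=\operatorname{diag}(\rho^{-1},EI)$, $v=\H x$, $\norm{x}^2=\sp{x}{\H x}_{L_2}$ and $\mathfrak{A}x=(-v_2'',v_1'')$ for $v\in H^2(0,1;\R^2)$. With
\[
 \mathfrak{B}x=(v_2'(0),v_2(0),v_1(1),v_1'(1)),\qquad
 \mathfrak{C}x=(v_1(0),-v_1'(0),-v_2'(1),v_2(1))
\]
one has $\sp{\mathfrak{A}x}{x}_X=\sp{\mathfrak{B}x}{\mathfrak{C}x}_{\R^4}$. Let $A$ be the restriction of $\mathfrak{A}$ given by $\mathfrak{B}x=(-g(v_1(0)),0,0,0)$. By Theorem 4.3 of \cite{Augner}, $A$ is densely defined and generates a contraction semigroup $(S(t))_{t\geq0}$ on $X$, and $S(t)0=0$. For $x\in D(A)$ the trajectory is a Lipschitz continuous solution which stays in $D(A)$, and $\norm{AS(t)x}$ is non-increasing. Writing $y(t)=v_1(t,0)$ and $u=-g(y)$, we have
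\begin{equation}\label{eq:energy}
 d_T(x):=\norm{x}^2-\norm{S(T)x}^2=2\int_0^Tg(y)y\,dt.
\end{equation}
The first equality defines $d_T$ as a continuous function on all of $X$.

The \emph{eigenfrequencies} $\omega_n>0$ and the real eigenfunctions $\varphi_n$, orthonormal in $L_2(\rho\,d\z)$, are given by
\[
 m_n=EI\varphi_n'',\quad m_n''=\omega_n^2\rho\varphi_n,\quad m_n(0)=m_n'(0)=\varphi_n(1)=\varphi_n'(1)=0.
\]

\begin{lemma}\label{lem:tip}
The eigenfrequencies are simple, and the tip values $\beta_n:=\varphi_n(0)$ satisfy $0<\inf_n\abs{\beta_n}\leq\sup_n\abs{\beta_n}<\infty$.
\end{lemma}
\textbf{Proof.}
We omit the index. If $\varphi(0)=0$, we may assume $\varphi'(0)>0$. The first order system for $(\varphi,\varphi',m,m')$ has non-negative coefficients and initial values, so $\varphi'(1)>0$, a contradiction. Thus no eigenfunction vanishes at $0$, and simplicity follows.

The function $W=\omega^2\rho\varphi^2+m^2/EI-2\varphi'm'$ satisfies $W(0)=\omega^2\rho(0)\beta^2$ and $W'=\omega^2\rho'\varphi^2+(1/EI)'m^2$. Let $\mu=e^{\lambda(1-\z)}$ and $\eta=\int_\z^1\mu\leq\mu/\lambda$. From $\int\mu W=\eta(0)W(0)+\int\eta W'$ and an integration by parts in $\int\mu\varphi'm'$ we get
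\[
 \eta(0)\rho(0)\beta^2=\int_0^1(\mu\rho-\eta\rho')\varphi^2+\frac1{\omega^2}\int_0^1\Big(\frac{3\mu}{EI}-\eta\Big(\frac1{EI}\Big)'\Big)m^2+\frac2{\omega^2}\int_0^1\mu'\varphi'm.
\]
For a fixed large $\lambda$ the first two weights are bounded and uniformly positive. Also $\int\rho\varphi^2=1$, $\int m^2/EI=\omega^2$ and, by interpolation, $\norm{\varphi'}_{L_2}\lesssim\omega^{1/2}$. The last term is therefore $O(\omega^{-1/2})$ and the bounds follow. \qed

\medskip
The $\varphi_n/\omega_n$ form an orthonormal basis of $V=\{w\in H^2(0,1):w(1)=w'(1)=0\}$ with the norm $(\int EI\abs{w''}^2)^{1/2}$. Consequently
\[
 z_n(x):=\int_0^1x_1\varphi_n\,d\z+\frac{i}{\omega_n}\int_0^1x_2m_n\,d\z
\]
defines a real-linear isometry $z$ from $X$ onto complex $\ell_2$. For $x\in D(A)$ integration by parts, and the expansion of $v_1$ in $V$, give
\begin{equation}\label{eq:modal}
 z_n(Ax)=i\omega_nz_n(x)+\beta_nu,\qquad y=\sum_n\beta_n\Re z_n(x),\qquad\abs{u}+\abs{y}\lesssim\norm{Ax}.
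\end{equation}

\section{Asymptotics of the Eigenfrequencies}
\label{sec:asymptotics}
Set $r=(\rho/EI)^{1/4}$ and introduce the variable $s=\int_0^\z r\in[0,\ell]$, where $\ell=\int_0^1r$. Further let
\[
 q=\frac{d}{ds}\log r,\qquad\tilde q=\frac{d}{ds}\log EI,\qquad\kappa_n=\frac{\pi(2n-1)}{2\ell},\qquad\jb{\xi}=1+\abs{\xi}.
\]
The first two parts of the next result are of classical Birkhoff type, cf.\ \cite{Naimark}. The third will allow us to move the eigenfrequencies by prescribed unbounded amounts.

\begin{proposition}\label{prop:asymptotics}
After a shift of the index $n$, which we keep from now on, the following hold.
\begin{enumerate}
\item $\sqrt{\omega_n}-\kappa_n\to0$.
\item If $\rho,EI\in W^2_1(0,1)$, then $\omega_n=\kappa_n^2+b+o(1)$ for some $b\in\R$.
\item Assume that $\abs{q},\abs{\tilde q}\leq K$ and that the coefficients of $\cos(\pi js/\ell)$ in the cosine series of $q$ and $\tilde q$ are bounded by $K\jb{j}^{-7/8}$. Then there is $C$, depending only on $K$ and $\ell$, such that
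\[
 \Big|\omega_n-\kappa_n^2-\frac{\kappa_n}{\ell}\int_0^\ell q(s)\cos(2\kappa_ns)\,ds\Big|\leq C,\qquad n\geq C.
\]
\end{enumerate}
\end{proposition}
\textbf{Proof.}
Let $m=EI\varphi''$ and $m''=k^4\rho\varphi$. The vector
\[
 Y=(Y_0,\dots,Y_3)=\Big(\varphi,\frac{\varphi'}{kr},\frac{m}{EIk^2r^2},\frac{m'}{EIk^3r^3}\Big)
\]
solves $dY_j/ds=kY_{j+1}-\alpha_jY_j$, with indices modulo $4$ and $\alpha=(0,q,2q+\tilde q,3q+\tilde q)$. Multiplying $Y$ by a positive scalar function, we subtract from each $\alpha_j$ the mean of the four. For two solutions, $e^{-ks}Y\wedge\tilde Y$ then solves a system on $\bigwedge^2\C^4$ with fundamental matrix
\[
 U'=(kG+Q(s))U,\qquad U(0)=I.
\]
Here $G+I$ is induced by the cyclic shift and $Q$ by $-\operatorname{diag}(\alpha_j)$, where a matrix $M$ induces the map $a\wedge b\mapsto Ma\wedge b+a\wedge Mb$. The boundary conditions are $Y_2(0)=Y_3(0)=0$ and $Y_0(\ell)=Y_1(\ell)=0$. Hence, with $\mathbf e=e_0\wedge e_1$, the numbers $k_n=\sqrt{\omega_n}$ are the positive zeros of the entire function $\Delta(k)=\mathbf e^*U(\ell)\mathbf e$.

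The shift has the orthonormal eigenvectors $f_a=\frac12(i^{aj})_{j=0}^3$, $a=0,\dots,3$. In the basis $(f_a\wedge f_b)_{a<b}$ the matrix $G$ is diagonal, with entries
\[
 \gamma=i^a+i^b-1\in\{i,\,-i,\,-1,\,-2+i,\,-2-i\}.
\]
Only $-1$ occurs twice, for $f_0\wedge f_2$ and $f_1\wedge f_3$. These two vectors have no common factor, and $\sum_j\alpha_j=0$. Therefore
\begin{equation}\label{eq:offdiag}
 \text{all entries of $Q$ between basis vectors with equal $\gamma$ vanish.}
\end{equation}
The vectors $f_0\wedge f_1$ and $f_0\wedge f_3$ belong to $\gamma=\pm i$. Their $\mathbf e$-components are $(-1\pm i)/4$, and both entries of $Q$ between them equal $-\frac14\sum_j(-1)^j\alpha_j=q/2$.

On the half-strip $\Re k\geq2$, $\abs{\Im k}\leq1$ the matrices $E(s)=e^{ksG}$, $0\leq s\leq\ell$, are uniformly bounded. The modes with $\gamma\neq\pm i$ are $O(e^{-s\Re k})$. Put $U_0=E$ and $U_{j+1}(s)=\int_0^sE(s-t)Q(t)U_j(t)dt$. By Gronwall's lemma
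\begin{equation}\label{eq:dyson}
 \norm{U-U_0}_\infty\lesssim\norm{U_1}_\infty,\qquad\norm{U-U_0-U_1}_\infty\lesssim\norm{U_2}_\infty.
\end{equation}

\emph{First part.} By (\ref{eq:offdiag}), $\norm{U_1}_\infty\to0$ as $k\to\infty$ in the half-strip. Indeed, for smooth $Q$ one integrates by parts, and in general one approximates $Q$ in $L_1$. Thus $4\Delta(k)=\cos k\ell+o(1)$. Since $\Delta$ is real on $\R$, Rouch\'e's theorem gives the assertion.

\emph{Second part.} Now $Q\in W^1_1$, and by (\ref{eq:offdiag}) there is $B\in W_1^1$ with $BG-GB=Q$. The matrix $Z=(I+B/k)^{-1}U$ satisfies
\[
 Z'=\big(kG+k^{-1}(I+B/k)^{-1}(QB-B')\big)Z.
\]
Hence, up to $O(k^{-2})$,
\[
 U(\ell)=E(\ell)+\frac1k\Big(B(\ell)E(\ell)-E(\ell)B(0)+\int_0^\ell E(\ell-t)(QB-B')(t)E(t)\,dt\Big).
\]
For real $k\to\infty$ the Riemann-Lebesgue lemma and dominated convergence yield
\[
 4\Delta(k)=\cos k\ell+k^{-1}(b_1\cos k\ell+b_2\sin k\ell)+o(k^{-1})
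\]
with real constants $b_1,b_2$. So $k_n-\kappa_n=b_2/(\ell\kappa_n)+o(1/n)$, as required.

\emph{Third part.} All constants in this step depend only on $K$ and $\ell$. With $\nu_j=\pi j/\ell$ we have $Q=\sum_{j\in\Z}Q_je^{i\nu_js}$ in $L_2$, where $\abs{Q_j}\lesssim\jb{j}^{-7/8}$ and each $Q_j$ satisfies (\ref{eq:offdiag}). Splitting the sum at $\abs{\nu_j}=\abs{\xi}/2$ and $\abs{\nu_j}=2\abs{\xi}$ shows that
\begin{equation}\label{eq:sum}
 \sum_j\jb{j}^{-7/8}\jb{\xi+i\nu_j}^{-1}\lesssim\jb{\xi}^{-3/4},\qquad\xi\in\C.
\end{equation}
Let $[a,b]$ and $[a,b,c]$ be the divided differences of $\xi\mapsto e^{s\xi}$. They are the convolutions of the corresponding two or three exponentials, evaluated at $s$. If $a,b,c$ have real part at most $1$, then
\[
 \abs{[a,b]}\lesssim\jb{a-b}^{-1},\qquad\abs{[a,b,c]}\lesssim\jb{a-b}^{-1}\big(\jb{a-c}^{-1}+\jb{b-c}^{-1}\big).
\]
For the second bound use $[a,b,c]=([a,c]-[b,c])/(a-b)$ if $\abs{a-b}\geq1$. If $\abs{a-b}<1\leq\abs{a-c}$, use the same formula with $b$ and $c$ interchanged. In the remaining case the bound is trivial.

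The entries of $U_1$ are sums over $j$ of entries of $Q_j$ times $[k\gamma+i\nu_j,k\gamma']$, with $\gamma\neq\gamma'$. By (\ref{eq:sum}), $\norm{U_1}_\infty\lesssim\abs{k}^{-3/4}$ on the half-strip. The argument of the first part now gives $k_n-\kappa_n=O(n^{-3/4})$ for $n\geq C$.

The entries of $U_2$ are sums over $j$, $j'$ and the intermediate basis vector of entries of $Q_j$ and $Q_{j'}$ times
\[
 [k\gamma+i\nu_j+i\nu_{j'},\ k\gamma'+i\nu_{j'},\ k\gamma''],\qquad\gamma\neq\gamma',\quad\gamma'\neq\gamma''.
\]
For real $k$, summation over $j'$ leaves us with
\[
 \sum_j\jb{j}^{-7/8}\jb{k(\gamma-\gamma')+i\nu_j}^{-1}\Big(\jb{k(\gamma-\gamma'')+i\nu_j}^{-3/4}+k^{-3/4}\Big).
\]
The second summand in the bracket contributes $O(k^{-3/2})$ by (\ref{eq:sum}). So does the first one on the range $\abs{k(\gamma-\gamma')+i\nu_j}<k/2$, because there $\abs{k(\gamma-\gamma'')+i\nu_j}\geq k/2$. On the remaining range it contributes $O(1/k)$ by the Cauchy-Schwarz inequality. Thus $\norm{U_2}_\infty\lesssim1/k$.

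Since $Q$ is bounded, the entries of $U_1$ involving a mode $\gamma\neq\pm i$ are also $O(1/k)$. Evaluating the other two entries and using (\ref{eq:dyson}), we obtain
\[
 4\Delta(k)=\cos k\ell+\tfrac12\Phi(k)+O(1/k),\qquad\Phi(k):=\int_0^\ell q(s)\sin k(\ell-2s)\,ds.
\]
By (\ref{eq:sum}), $\Phi=O(\abs{k}^{-3/4})$ on the half-strip, so Cauchy's estimate gives $\Phi(k_n)-\Phi(\kappa_n)=O(n^{-3/2})$. Since $\cos\kappa_n\ell=0$, the equation $\Delta(k_n)=0$ becomes
\[
 \ell(k_n-\kappa_n)=\frac12\int_0^\ell q(s)\cos(2\kappa_ns)\,ds+O(1/n).
\]
Squaring $k_n$ finishes the proof. \qed

\section{A Dichotomy for Sublinear Feedback}
By Lemma \ref{lem:tip} and Proposition \ref{prop:asymptotics} the numbers $\sqrt{\omega_n}$ are uniformly separated. Hence
\begin{equation}\label{eq:gap}
 \abs{\omega_n-\omega_{n'}}\gtrsim\abs{n-n'}^2,
\end{equation}
and $(\omega_n)$ is a frequency sequence. We say that the beam has property (L) if this sequence does.

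\begin{theorem}\label{thm:dichotomy}
Let Assumption \ref{as:g} hold.
\begin{enumerate}
\item If the beam has property (L), there are $T,c>0$ such that
\[
 \norm{S(T)x}\leq\norm{x}-c\min\{1,\norm{x}\},\qquad x\in X.
\]
In particular, there is $\delta>0$ such that $\norm{S(t)x}\leq M_Re^{-\delta t}\norm{x}$ whenever $\norm{x}\leq R$.
\item If the beam does not have property (L), then
\[
 \sup_{\norm{x}=R}\norm{S(t)x}=R\qquad\text{for all }t,R>0.
\]
Moreover, for each positive function $f$ with $f(t)\to0$ as $t\to\infty$, the set of $x$ with $\norm{S(t)x}=O(f(t))$ is meagre in $X$.
\end{enumerate}
Thus all solutions decay exponentially if and only if (L) holds.
\end{theorem}

We compare damped and undamped solutions, as is done for linear feedback in \cite{Haraux} and \cite{AT}. The tip velocity of the undamped solution with initial value $x$ is
\[
 y_x^0(t):=\Re\sum_n\beta_nz_n(x)e^{i\omega_nt}.
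\]

\begin{lemma}\label{lem:compare}
For each $T>0$ there is $C$ such that for all $x\in X$ and $\psi\in L_\infty(0,T)$
\[
 \Big|\int_0^Ty^0_x\psi\,dt\Big|\leq C\big(d_T(x)^{1/2}\norm{\psi}_{L_2}+d_T(x)\norm{\psi}_{L_\infty}\big).
\]
\end{lemma}
\textbf{Proof.}
By continuity we may take $x\in D(A)$. By (\ref{eq:modal}) the $N$th partial sums of $y$ and $y_x^0$ differ by the real part of the convolution of $u$ with $\sum_{n\leq N}\beta_n^2e^{i\omega_nt}$. At $1+i\tau$ the Laplace transform of this kernel is bounded by $C\sum_n\jb{\tau-\omega_n}^{-1}$, which is bounded in $\tau$ by (\ref{eq:gap}). Plancherel's theorem, applied with the input $u1_{(0,T)}$, and Fatou's lemma give
\[
 \norm{y-y_x^0}_{L_2(0,T)}\leq Ce^T\norm{u}_{L_2(0,T)}.
\]
By Assumption \ref{as:g} each of $u^2$, $y^21_{\{\abs{y}\leq1\}}$ and $\abs{y}1_{\{\abs{y}>1\}}$ is at most $Cg(y)y$. So by (\ref{eq:energy}), $y_x^0$ is the sum of a function of $L_2$-norm at most $Cd_T(x)^{1/2}$ and a function of $L_1$-norm at most $Cd_T(x)$. \qed

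\medskip\noindent
\textbf{Proof of Theorem \ref{thm:dichotomy}.}
If (L) holds with time $T$, take $\psi=\operatorname{sign}y_x^0$. Together with Lemma \ref{lem:tip} this gives $\norm{x}\lesssim d_T(x)^{1/2}+d_T(x)$, i.e.\ $d_T(x)\gtrsim\min\{\norm{x}^2,\norm{x}\}$. Since $d_T(x)\leq2\norm{x}(\norm{x}-\norm{S(T)x})$, the first estimate follows. Iterating it yields the exponential bound.

Assume that (L) fails, and fix $T,R>0$ and $x\in X$. There are $\xi_j\in X$, each with finitely many modes, such that $\norm{\xi_j}=R$ and $y_j:=y^0_{\xi_j}\to0$ in $L_1(0,T)$. Changing signs, we arrange that $\sp{x}{\xi_j}_X\geq0$. Let $\xi_j(t)$ be the undamped solution, with coordinates $z_n(\xi_j)e^{i\omega_nt}$. For $x'\in D(A)$, with associated $u$ and $y$, equation (\ref{eq:modal}) gives
\[
 \frac{d}{dt}\sp{S(t)x'}{\xi_j(t)}_X=u(t)y_j(t).
\]
Given $\eps>0$, choose $C_\eps$ with $\abs{g(y)}\leq\eps^2\abs{y}+C_\eps$. Distinguishing the cases $\abs{y_j}\leq\eps\abs{y}$ and $\abs{y_j}>\eps\abs{y}$, we find
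\[
 \abs{uy_j}\leq\eps g(y)y+\eps y_j^2+C_\eps\abs{y_j}.
\]
Therefore
\[
 R\norm{S(T)x'}\geq\sp{x'}{\xi_j}_X-\eps\norm{x'}^2-\eps\norm{y_j}_{L_2(0,T)}^2-C_\eps\norm{y_j}_{L_1(0,T)}.
\]
By density this holds for all $x'\in X$. Take $x'=x+\xi_j$ and note that $(y_j)$ is bounded in $L_2(0,T)$. Letting $j\to\infty$ and then $\eps\to0$ yields
\begin{equation}\label{eq:survive}
 \liminf_{j\to\infty}\norm{S(T)(x+\xi_j)}\geq R.
\end{equation}
The choice $x=0$ gives the stated supremum. Since $x$, $R$ and $T$ are arbitrary, (\ref{eq:survive}) also shows that none of the closed sets $\{x:\norm{S(t)x}\leq kf(t)\text{ for all }t\geq k\}$, $k\in\mathbb N$, contains a ball. So their union is meagre. For the last sentence of the theorem take $f(t)=(1+t)^{-1}$ and apply Baire's theorem. \qed

\begin{remark}
If $\abs{g(y)}\gtrsim\abs{y}$ along a trajectory, the $L_\infty$ term in Lemma \ref{lem:compare} is not needed, and (\ref{eq:ingham}) alone gives exponential decay. This covers linear dampers. By (\ref{eq:modal}) it also covers all $x\in D(A)$ under Assumption \ref{as:g}. By contractivity the semigroup is thus asymptotically stable in both cases of the theorem.
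\end{remark}

\section{Stabilisation of Smooth Beams}
\label{sec:smooth}

\begin{theorem}\label{thm:squares}
Let Assumption \ref{as:g} hold and let $\rho,EI\in W_1^2(0,1)$, e.g.\ $\rho=EI=1$. Every finite energy solution of (\ref{eq:beam}) decays exponentially if and only if the positive squares form a $\Lambda(2)$ set.
\end{theorem}
\textbf{Proof.}
By Proposition \ref{prop:asymptotics}, $\omega_n=(\frac{\pi}{2\ell})^2(2n-1)^2+b+o(1)$. Apply Lemma \ref{lem:L} and Theorem \ref{thm:dichotomy}. \qed

\medskip
We do not know which alternative holds for these beams. However, a solution which fails to decay exponentially must be extremely rough. To see this we use Theorem 1.1 of \cite{Demeter}, according to which
\begin{equation}\label{eq:demeter}
 \Big\Vert\sum_{n=1}^Nc_ne^{in^2t}\Big\Vert_{L_4(\T)}^4\leq C\log N\,\Big(\sum_{n=1}^N\abs{c_n}^2\Big)^2,\qquad N\geq2.
\end{equation}
Write $\tau_N(x):=(\sum_{n>N}\abs{z_n(x)}^2)^{1/2}$.

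\begin{theorem}\label{thm:log}
Under the assumptions of Theorem \ref{thm:squares}, $\norm{S(t)x}$ decays exponentially for every $x\in X$ with $\tau_N(x)^2=O(1/\log N)$.
\end{theorem}
\textbf{Proof.}
\emph{First step: the tail bound persists.} Truncate $x$ to the modes $n\leq N$. The resulting state has $v_2'(0)=0$ and $v_1(0)=O(N^{1/2})$. Subtract $v_1(0)\chi(N^3\z)$ from $v_1$, where $\chi\in C_c^\infty[0,1)$ and $\chi(0)=1$. This gives $x_N\in D(A)$ with
\[
 \norm{x-x_N}\leq\tau_N(x)+O(1/N),\qquad\norm{Ax_N}=O(N^5).
\]
By (\ref{eq:modal}), $\tau_{N'}(x')\lesssim(N')^{-3/2}\norm{Ax'}$ for $x'\in D(A)$. Applying this to $x'=S(t)x_N$ and using contractivity, we get $\tau_{N^4}(S(t)x)\leq\tau_N(x)+O(1/N)$. Hence
\[
 \sup_{t\geq0}\tau_N(S(t)x)^2\leq C_x/\log N,\qquad N\geq2.
\]

\emph{Second step: decay.} Let $x'\neq0$ be a point of the trajectory, $M=\norm{x'}\leq\norm{x}$ and $d=d_{T_0}(x')$. For $\eps\in(0,\frac12)$ choose $N\geq2$ with $\tau_N(x')\leq\eps M$ and $\log N\leq C_{x,\eps}M^{-2}$. Let $f$ be the part of $y^0_{x'}$ with $n\leq N$. On $(0,T_0)$ the estimates (\ref{eq:ingham}), (\ref{eq:taylor}) and (\ref{eq:demeter}) give
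\[
 \norm{f}_2\geq2c_0M,\qquad\norm{y^0_{x'}-f}_2\leq C\eps M,\qquad\norm{f}_4^4\lesssim M^4\log N\leq C_{x,\eps}M^2,
\]
where $c_0>0$ and $C$ do not depend on $\eps$ or $x'$. Thus there is $H$, depending on $x$ and $\eps$ but not on $x'$, such that $\psi=f1_{\{\abs{f}\leq H\}}$ satisfies
\[
 \norm{\psi}_2^2\geq\norm{f}_2^2-H^{-2}\norm{f}_4^4\geq c_0^2M^2.
\]
We have $\int f\psi=\norm{\psi}_2^2$. Applying Lemma \ref{lem:compare} and dividing by $\norm{\psi}_2$ gives
\[
 c_0M\leq C\eps M+Cd^{1/2}+\frac{CHd}{c_0M}.
\]
For a fixed small $\eps$ this implies $d\geq c_xM^2$, with $c_x>0$ independent of $x'$. Exponential decay follows by iteration. \qed

\section{Stabilisation of Beams with $C^1$ Coefficients}
\label{sec:C1}
Let $\mathcal{C}$ be the open subset of $C^1[0,1]^2$ consisting of the strictly positive pairs $(\rho,EI)$.

\begin{theorem}\label{thm:C1}
The beams with property (L) form a dense and meagre subset of $\mathcal C$. Thus for a dense set of beams every damper satisfying Assumption \ref{as:g} makes all solutions decay exponentially, uniformly on bounded sets. For a residual set of beams no such damper gives any decay rate valid for all solutions.
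\end{theorem}

To destroy (L) we create long approximate arithmetic progressions of eigenfrequencies. That progressions obstruct the $\Lambda(p)$ property was observed in \cite{Rudin}. To obtain (L) we move the eigenfrequencies at random, using the following variant of Talagrand's selection theorem \cite{Talagrand}, which extends work of Bourgain \cite{Bourgain}. We need exactly one point from each of a number of given groups, so we include a proof. It is a greedy argument; for a greedy proof of Bourgain's theorem see \cite{BIK}.

\begin{lemma}\label{lem:select}
For $\eta>0$ there are $N_\eta$ and $C_\eta$ with the following property. Let $\Gamma\subset\Z$ have $N\geq N_\eta$ elements and be partitioned into groups of size $H$. Assume that
\[
 \norm{f}_{L_3(\T)}^2\leq HN^{-2\eta}\norm{f}_{L_2(\T)}^2
\]
for all $f$ with spectrum in $\Gamma$. Form $\Gamma'$ by choosing one point from each group, uniformly and independently. Then, with probability at least $\frac34$, all $f$ with spectrum in $\Gamma'$ satisfy $\norm{f}_3\leq C_\eta\norm{f}_2$.
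\end{lemma}
\textbf{Proof.}
Write $\psi_\lambda=\Re\hat\psi(\lambda)$, so that $\abs{\psi_\lambda}\leq\norm{\psi}_{3/2}$. By duality, and by considering also $i\psi$, it suffices to bound $\sum_{\lambda\in\Gamma'}\psi_\lambda^2$ on the unit ball of $L_{3/2}(\T)$.

Let $t_j=2^{-j}$ for $0\leq j\leq J:=\lceil\log_2N\rceil$. A \emph{constraint} is an inequality $\pm\psi_\lambda\geq t_j$ with $\lambda\in\Gamma$. For large $N$ there are at most $N^2$ constraints. If a list $\mathcal L$ of constraints is satisfied by some element of the unit ball, let $\psi^{\mathcal L}$ be the function of least norm satisfying it. We use the inequality
\[
 \tfrac12\big(\norm{a+b}_{3/2}^2+\norm{a-b}_{3/2}^2\big)\geq\norm{a}_{3/2}^2+\tfrac12\norm{b}_{3/2}^2,
\]
see \cite{BCL}. If $\mathcal L\subset\mathcal L'$, the midpoint of $\psi^{\mathcal L}$ and $\psi^{\mathcal L'}$ satisfies $\mathcal L$, and therefore
\begin{equation}\label{eq:increment}
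 \Vert\psi^{\mathcal L'}\Vert_{3/2}^2\geq\Vert\psi^{\mathcal L}\Vert_{3/2}^2+\tfrac14\Vert\psi^{\mathcal L'}-\psi^{\mathcal L}\Vert_{3/2}^2.
\end{equation}

By the dual form of the hypothesis, the set $B(\mathcal L,j)=\{\lambda\in\Gamma:|\psi^{\mathcal L}_\lambda|\geq t_j/2\}$ has at most $4HN^{-2\eta}t_j^{-2}$ elements. Any $m$ given points lie in $\Gamma'$ with probability at most $H^{-m}$. So for integers $m\geq4eN^{-\eta}t_j^{-2}$
\[
 \mathbb P\big(\abs{\Gamma'\cap B(\mathcal L,j)}\geq m\big)\leq\Big(\frac{e\abs{B(\mathcal L,j)}}{mH}\Big)^m\leq N^{-\eta m}.
\]
There are at most $N^{2k}$ lists of length $k$. Outside an event of probability at most $(J+1)\sum_{k\geq0}N^{2k-3(k+1)}\leq\frac14$ we thus have
\begin{equation}\label{eq:container}
 \abs{\Gamma'\cap B(\mathcal L,j)}\leq4eN^{-\eta}t_j^{-2}+3(\abs{\mathcal L}+1)/\eta\qquad\text{for all }\mathcal L,j.
\end{equation}

Now let $\norm{\psi}_{3/2}\leq1$. Start with the empty list and run through the stages $j=0,\dots,J$. As long as some $\lambda\in\Gamma$ has $\abs{\psi_\lambda}\geq t_j$ and $|\psi_\lambda^{\mathcal L}|<t_j/2$, append the constraint at $\lambda$ and level $t_j$ which $\psi$ satisfies. By (\ref{eq:increment}) each such step increases $\Vert\psi^{\mathcal L}\Vert_{3/2}^2$ by at least $t_j^2/16$, and this quantity never exceeds $1$. If $\mathcal L_j$ is the list after stage $j$, it follows that
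\[
 \sum_j\abs{\mathcal L_j}t_j^2\leq\tfrac43\cdot16,\qquad\{\lambda\in\Gamma:\abs{\psi_\lambda}\geq t_j\}\subset B(\mathcal L_j,j).
\]
By (\ref{eq:container}) we conclude that
\[
 \sum_{\lambda\in\Gamma'}\psi_\lambda^2\leq Nt_J^2+4\sum_jt_j^2\abs{\Gamma'\cap B(\mathcal L_j,j)}\leq1+16e(J+1)N^{-\eta}+C/\eta,
\]
which is bounded in terms of $\eta$. \qed

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:C1}.}
\emph{First step: perturbed beams.} Beams with $C^\infty$ coefficients are dense in $\mathcal C$. Fix one, and regard $r$ and $EI$ as functions of $s\in[0,\ell]$. For $p\in C[0,\ell]$ put
\[
 r_p(s)=c_p\,r(s)\exp\int_0^sp,\qquad\z_p(s)=\int_0^s\frac1{r_p},
\]
where $c_p>0$ is such that $\z_p(\ell)=1$. Define a new beam by
\[
 EI_p(\z_p(s))=EI(s),\qquad\rho_p(\z_p(s))=EI(s)r_p(s)^4.
\]
It belongs to $\mathcal C$ and tends to the given beam as $\norm{p}_\infty\to0$. It has the same $\ell$ and $\tilde q$, while $q$ is replaced by $q+p$. We shall take
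\begin{equation}\label{eq:p}
 p(s)=\sum_{n\geq1}\frac{2\theta_n}{\kappa_n}\cos(2\kappa_ns),\qquad\abs{\theta_n}\leq n^{1/8},
\end{equation}
with $p$ continuous and $\norm{p}_\infty\leq1$. The cosine coefficients of the smooth functions $q$ and $\tilde q$ are $O(\jb{j}^{-1})$. So by the third part of Proposition \ref{prop:asymptotics} the new eigenfrequencies satisfy
\begin{equation}\label{eq:moved}
 \abs{\omega_n-\kappa_n^2-\theta_n}\leq C_*,\qquad n\geq C_*,
\end{equation}
where $C_*$ does not depend on $(\theta_n)$.

\emph{Second step: meagreness.} Let $\mathcal U_J\subset\mathcal C$ consist of the beams which have distinct eigenfrequencies $\omega_{n_1},\dots,\omega_{n_J}$ with $|\omega_{n_j}-a-jd|<J^{-2}$ for some $a\in\R$ and $d\geq1$. By the min-max principle $\mathcal U_J$ is open.

To see that it is dense, cover $[-C_*,C_*]$ by finitely many intervals of length less than $J^{-2}$. By van der Waerden's theorem there is $J'$ such that every colouring of $\{1,\dots,J'\}$ by these intervals has a monochromatic progression of length $J$. For large $n$ set $\theta_{n+j}=-(\pi j/\ell)^2$ for $1\leq j\leq J'$, and let all other $\theta$'s vanish. Then (\ref{eq:p}) is admissible and $\norm{p}_\infty=O(1/n)$. By (\ref{eq:moved}),
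\[
 \omega_{n+j}-\kappa_n^2-2\pi\kappa_nj/\ell\in[-C_*,C_*],\qquad1\leq j\leq J'.
\]
Colour $j$ by an interval containing this number. A monochromatic progression shows that the perturbed beam lies in $\mathcal U_J$.

For a beam in $\mathcal U_J$, $J\geq2$, let $c$ be the unit vector with entries $J^{-1/2}$ at $n_1,\dots,n_J$. The $L_1$ bound for the Dirichlet kernel gives
\[
 \int_0^T\abs{F_c}\,dt\leq J^{-1/2}\int_0^T\Big|\sum_{j=1}^Je^{ijdt}\Big|dt+T^2J^{-3/2}\lesssim(T+1)\frac{\log J}{\sqrt J}+T^2J^{-3/2}.
\]
So (L) fails on the residual set $\bigcap_J\mathcal U_J$.

\emph{Third step: density.} For large $j$ let $h=\lfloor2^{j/8}\rfloor$, and let $\Gamma_j$ be the union of the disjoint groups
\[
 \lfloor\kappa_n^2\rfloor+\{-h,\dots,h\},\qquad2^j\leq n<2^{j+1}.
\]
We count the representations of a given integer as a sum of two elements of $\Gamma_j$. If the summands come from the groups $n$ and $n'$, there are $O(h)$ possible values of the integer $(2n-1)^2+(2n'-1)^2$. By the divisor bound for sums of two squares, each value arises from $O(h^{1/2})$ pairs $(n,n')$. Each pair gives at most $2h+1$ representations. So there are $O(h^{5/2})$ in total, and every $f$ with spectrum in $\Gamma_j$ satisfies
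\[
 \norm{f}_4^4\lesssim h^{5/2}\norm{f}_2^4,\qquad\norm{f}_3^2\leq\norm{f}_2^{2/3}\norm{f}_4^{4/3}\lesssim h^{5/6}\norm{f}_2^2.
\]
Since $\abs{\Gamma_j}\lesssim h^9$, Lemma \ref{lem:select} applies for large $j$, with $H=2h+1$ and $\eta=1/200$.

Write the selected points as $\lambda_n=\lfloor\kappa_n^2\rfloor+\theta_n$, and let $p_j$ be the part of (\ref{eq:p}) with $2^j\leq n<2^{j+1}$. The $\theta_n$ are independent and centred, and $\sum h^2\kappa_n^{-2}\lesssim2^{-3j/4}$ on this range. Hoeffding's inequality gives
\[
 \mathbb P\big(\abs{p_j(s)}>2^{-j/4}\big)\leq2\exp(-c2^{j/4}),\qquad s\in[0,\ell].
\]
Also $\Vert p_j'\Vert_\infty\lesssim2^{9j/8}$. Using a grid of $4^j$ points, we see that $\norm{p_j}_\infty\leq2^{1-j/4}$ with probability tending to one. For each large $j$ fix a selection which satisfies both this bound and the conclusion of Lemma \ref{lem:select}. Then $p=\sum_{j\geq j_0}p_j$ is continuous, and $\norm{p}_\infty\to0$ as $j_0\to\infty$.

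Every dyadic interval meets a bounded number of the sets $\Gamma_j$. The Littlewood-Paley inequality $\norm{f}_3^2\lesssim\sum_I\norm{f_I}_3^2$, where the $f_I$ are the dyadic parts of $f$, therefore gives $\norm{f}_3\lesssim\norm{f}_2$ for all $f$ with spectrum in $\{\lambda_n:n\geq2^{j_0}\}$. By (\ref{eq:moved}) the perturbed beam has $\omega_n=\lambda_n+O(1)$. Using (\ref{eq:taylor}) and estimating the finitely many remaining modes trivially, we get $\norm{F_c}_{L_3(0,T_0)}\lesssim\norm{c}$. Finally, (\ref{eq:ingham}) and H\"older's inequality on $(0,T_0)$ yield
\[
 \norm{c}\lesssim\norm{\Re F_c}_2\leq\norm{\Re F_c}_1^{1/4}\norm{\Re F_c}_3^{3/4}\lesssim\norm{\Re F_c}_1^{1/4}\norm{c}^{3/4}.
\]
So the perturbed beam has property (L). The statements on decay follow from Theorem \ref{thm:dichotomy}. \qed

\begin{remark}
The perturbations preserve the condition $EI\equiv1$. Hence Theorem \ref{thm:C1} also holds within the class of beams with $EI\equiv1$ and positive density $\rho\in C^1[0,1]$.
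\end{remark}

\end{document}
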